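# Inferring a Discontinuous Conditional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-valued stationary and ergodic time series with unknown distribution is observed. Morvai and Weiss estimated $E(X_{n+1}|X_0,\dots,X_n)$ along stopping times when the conditional mean is continuous on a set of probability one, and showed that a single discontinuity can defeat their estimator. We ask which discontinuities can be overcome by a better choice of stopping times. The answer depends on category rather than measure. One scheme is pointwise consistent whenever the continuity points are dense and some moment of order $p>1$ is finite. This covers every conditional mean of the first Baire class, even one that is discontinuous almost everywhere. No scheme can handle discontinuities confined to an unknown interval, however small its probability, and no scheme can manage with $p=1$.

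## Introduction and Statement of Results

Cover (1975) asked whether the conditional mean of the next term of an ergodic time series can be learned from the terms already seen, with an error that vanishes almost surely. If an estimate is demanded at every instant, the answer is negative, as Bailey (1976) and Ryabko (1988) showed for binary series. See also Györfi, Morvai and Yakowitz (1998). For binary series the answer becomes positive when the observer may select the instants by stopping times (Morvai (2003); see also Morvai and Weiss (2003)).

For real-valued series, Morvai and Weiss (2004, 2005) gave consistent schemes of this kind under two assumptions: a finite second moment, and almost sure continuity of the conditional mean given the infinite past. Further properties of intermittent estimators are studied in Morvai and Weiss (2021). The 2005 paper also exhibits a Markov chain on which its estimator fails. The regression function of that chain is upper semicontinuous and has just one discontinuity.

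This raises the question of which discontinuities obstruct all schemes, rather than a particular one. The recurrence times in those papers lead the observer towards a typical past, so they need continuity at almost every past. We will instead search for one past at which the conditional mean is continuous, and stop closer and closer to it. We will also show that the conditions under which this search succeeds cannot be dropped.

We take the series to be two-sided, although only $X_0,X_1,\dots$ are observed, and write $X_m^n=(X_m,\dots,X_n)$. Let $\Re^{*-}$ be the space of real sequences $(\dots,x_{-1},x_0)$, with the topology of coordinatewise convergence. Let $\mu$ be the distribution of $X_{-\infty}^0$, let $\Sigma$ be its closed support, and put
$$e(x)=E(X_1\,|\,X_{-\infty}^0=x).$$
Following Morvai and Weiss, $e$ is *almost surely continuous* if its restriction to some set of $\mu$-measure one is continuous.

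**Definition.** A point $x\in\Sigma$ is an *essential continuity point* if for every $\epsilon>0$ there are an open set $V\ni x$ and an interval $I$ of length at most $\epsilon$ such that $e\in I$ $\mu$-almost everywhere on $V$. The conditional mean is *densely continuous* if such points are dense in $\Sigma$.

The essential continuity points form a $G_\delta$ set. So the condition says that the remaining points form a set of the first category in $\Sigma$. That set may have probability one.

We now describe the algorithm. A *box* of length $\ell\ge1$ is a set
$$V=\{x\in\Re^{*-}: a_l<x_{-l}<b_l\ \text{ for } 0\le l<\ell\}$$
with rational $a_l<b_l$. List the boxes as $V_1,V_2,\dots$. A time $u$ is a *visit* to $V$ if $u\ge\ell-1$ and $X_{-\infty}^u\in V$. This can be decided from $X_0^u$. Let $C_s(V)$ be the number of visits $u<s$, and let $S_s(V)$ be the sum of $X_{u+1}$ over these visits. For $I=[a,b]$ put
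$$D_s(V,I)=\max\{0,\ S_s(V)-b\,C_s(V),\ a\,C_s(V)-S_s(V)\}.$$

A *claim* is a pair $(B,I)$, where $B$ is a box and $I=[a,b]$ has rational endpoints $a\le b$. It is *true* if $\mu(B)>0$ and $e\in I$ almost everywhere on $B$. A claim $(B',I')$ *refines* $(B,I)$ if $B'\subseteq B$ and $I'\subseteq I$. List the claims as $(B_i,I_i)$, $i\ge1$. The penalty of the $i$th claim at time $t\ge1$ is
$$Z_t(i)=i+\max_{1\le s\le t}\left\lceil \frac{s}{1+C_s(B_i)}+\frac{\log s}{s}\max_{j\le s,\ V_j\subseteq B_i}2^{-j}D_s(V_j,I_i)\right\rceil, \tag{1}$$
where an empty maximum is zero.

At time $t$ we select claims $i_t(1),i_t(2),\dots$ recursively. Consider the claims that refine claim $i_t(k-1)$ and whose interval has length at most $2^{-k}$. For $k=1$ only the length is restricted. Among these, $i_t(k)$ is the smallest index minimizing $Z_t$. Set $\tau_0=0$ and
$$\tau_n=\min\{t>\tau_{n-1}:\ t\text{ is a visit to }B_{i_t(n)}\},\qquad m_n=\text{the midpoint of }I_{i_{\tau_n}(n)}. \tag{2}$$
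Each $\tau_n$ is a stopping time, and $m_n$ is a function of $X_0^{\tau_n}$.

In general, a *scheme* consists of stopping times $\sigma_1<\sigma_2<\cdots$ and real estimates $h_n$ that are Borel functions of $X_0^{\sigma_n}$. On $\{\sigma_n=t\}$, the symbol $E(X_{\sigma_n+1}|X_0^{\sigma_n})$ means $E(X_{t+1}|X_0^t)$. We say that the scheme *fails* on the event that all $\sigma_n$ are finite and
$$\limsup_{n\to\infty}\left|h_n-E(X_{\sigma_n+1}|X_0^{\sigma_n})\right|>0 .$$

**Theorem.** *(a) Let $\{X_n\}$ be stationary and ergodic, with $E|X_0|^p<\infty$ for some $p>1$ and with a densely continuous conditional mean. Then almost surely all $\tau_n$ are finite, and the following limits exist, are finite and agree:*
$$\lim_{n\to\infty}m_n=\lim_{n\to\infty}E(X_{\tau_n+1}|X_0^{\tau_n})=\lim_{n\to\infty}e(X_{-\infty}^{\tau_n}).$$

*Now let $(\sigma_n,h_n)$ be any scheme whose stopping times are almost surely finite for every bounded, stationary and ergodic Markov chain with almost surely continuous conditional mean. Let $0<\delta<1$.*

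*(b) For every integer $q\ge1$ there are a stationary and ergodic Markov chain with values in $[0,2)$ and an interval $J$ with $P(X_0\in J)=1/q$ such that $E(X_1|X_0=x)$ is continuous at almost every $x\notin J$, and the scheme fails with probability at least $1/q$.*

*(c) Suppose that $X_{\sigma_n}$ is distributed as $X_0$, for every $n$ and every chain in the finiteness assumption. Then there is a bounded, stationary and ergodic Markov chain with densely continuous conditional mean on which the scheme fails with probability at least $1-\delta$.*

*(d) There is a stationary and ergodic Markov chain with $E|X_0|<\infty$ and densely continuous conditional mean on which the scheme fails with probability at least $1-\delta$.*

**Remarks.**

If $e$ is continuous on a set of measure one, then every point of that set lying in $\Sigma$ is an essential continuity point. Thus (a) contains the almost surely continuous case for ergodic series, with a weaker moment assumption.

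Suppose that $e$ has a version of the first Baire class on $\Sigma$, that is, a pointwise limit of continuous functions on $\Sigma$. By Baire's theorem such a function on a complete metric space has a dense set of continuity points (Kechris (1995), Theorem 24.14), so (a) applies. This includes all semicontinuous $e$.

It also includes Markov chains of any finite order whose state space has countable closure, since every function on a countable metric space is of the first class. In particular, (2) is consistent for the counterexample of Morvai and Weiss (2005). The second Baire class cannot be allowed. Every bounded Borel function agrees almost everywhere with a function of that class, so (b) with $q=1$ excludes it.

The continuity points may form a null set in quite ordinary models. Let the $W_n$ be independent, each equal to zero or to a standard exponential variable with equal probabilities. Put
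$$X_{n+1}=W_{n+1}\Big(1+\sum_{l\ge0}2^{-l-1}1_{\{W_{n-l}=0\}}\Big).$$
Then $e(x)=\frac12\big(1+\sum_l2^{-l-1}1_{\{x_{-l}=0\}}\big)$ is upper semicontinuous, so (a) applies. If $x\in\Sigma$ has $x_{-l}=0$, then the essential oscillation of $e$ is at least $2^{-l-3}$ in every neighbourhood of $x$. Almost every past has a zero coordinate.

The bound $1/q$ in (b) is exact. For the stopping times $\lambda_n$ of Morvai and Weiss (2005), $X_{\lambda_n}$ converges to a variable $\tilde X_0$ distributed as $X_0$. For a bounded Markov chain with regression function $r$, their estimates converge to $r(\tilde X_0)$. They therefore succeed whenever $r$ is continuous at $\tilde X_0$, which in (b) has probability at least $1-1/q$. On the other hand, the stopping times of Morvai and Weiss (2004, 2005) preserve the distribution of the process. By (c), no estimator using those times can achieve (a).

Ergodicity can be omitted for bounded series if $e$ is almost surely continuous or of the first class on $\Sigma$. Indeed, invariant events are measurable with respect to the past up to null sets. Hence $e$ is the conditional mean of almost every ergodic component, and either property passes to the components. So $m_n$ and $e(X_{-\infty}^{\tau_n})$ have a common limit almost surely. Now use the following fact from Blackwell and Dubins (1962): if $Y_n\to Y$ almost surely and boundedly, and $\mathcal F_n\uparrow\mathcal F$, then $E(Y_n|\mathcal F_n)\to E(Y|\mathcal F)$ almost surely. It gives the same limit for $E(X_{\tau_n+1}|X_0^{\tau_n})$. We make no claim for unbounded nonergodic series.

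Several ideas below have earlier sources. Checking a box against its subboxes is modelled on the test for memory words in Morvai and Weiss (2007). Keeping the simplest unrefuted hypothesis goes back to Gold (1967). The counterexamples are built in stages, as in Bailey (1976) and Ryabko (1988), from rapidly oscillating regression functions, as in Morvai, Kulkarni and Nobel (1999). Altering a mean by rare large values is the device of Bahadur and Savage (1956). A difference between $p>1$ and $p=1$ also appears in the tests for a mean of Dembo and Peres (1994).

## Proofs

**Proof of the Theorem.** In Steps 1–4 the assumptions of (a) are in force, and we may take $p\le2$. For a box $V$ put
$$M_s(V)=\sum_{u<s,\ u\text{ a visit to }V}\big(X_{u+1}-e(X_{-\infty}^u)\big).$$

**Step 1.** *We show that almost surely*
$$\sup_{j\ge1}\ \sup_{s\ge1}\ 2^{-j}\,\frac{\log s}{s}\,|M_s(V_j)|<\infty. \tag{3}$$

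The sequence $M_s(V)$ is a martingale whose increments have $L^p$ norm at most $2\|X_0\|_p$. For a martingale with increments $d_u$ and $1\le p\le2$, von Bahr and Esseen (1965) proved that $E|\sum d_u|^p\le2\sum E|d_u|^p$. Together with Doob's inequality this gives
$$E\max_{s\le n}|M_s(V)|\le A\,n^{1/p},$$
where $A$ does not depend on $V$ or $n$. Splitting time into the ranges $2^{k-1}<s\le2^k$, we obtain
$$E\sup_{s\ge1}\frac{\log s}{s}|M_s(V)|\le A\sum_{k\ge1}k\,2^{1-k}\,2^{k/p}<\infty .$$
Multiply this bound for $V=V_j$ by $2^{-j}$ and sum over $j$. This proves (3).

**Step 2.** *We show that almost surely, for every $i$, the sequence $Z_t(i)$ is bounded if and only if the $i$th claim is true.*

Write $I_i=[a,b]$, and suppose first that the claim is true. The ergodic theorem gives $C_s(B_i)/s\to\mu(B_i)>0$, so the first fraction in (1) is bounded. Almost surely $e(X_{-\infty}^u)\in[a,b]$ at every visit $u$ to $B_i$. Hence $D_s(V_j,I_i)\le|M_s(V_j)|$ whenever $V_j\subseteq B_i$. By (3), $Z_t(i)$ is bounded.

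Now suppose that the claim is false. If $\mu(B_i)=0$, then almost surely there are no visits and $Z_t(i)\ge t$. Otherwise we may assume by symmetry that $\mu(B_i\cap\{e>b\})>0$.

Partition $\Re^{*-}$ into cells of order $k$ by specifying, for each of $x_{-k},\dots,x_0$, the interval $[m2^{-k},(m+1)2^{-k})$ that contains it. By the martingale convergence theorem, the average of $e$ over the cell containing $x$ tends to $e(x)$ for almost every $x$. Since $B_i$ is a box, there is therefore a cell whose closure lies in $B_i$ and over which $e-b$ has a positive integral. This cell is a decreasing intersection of boxes contained in $B_i$. So some box $V_j\subseteq B_i$ satisfies $\int_{V_j}(e-b)\,d\mu>0$. By the ergodic theorem,
$$\frac{S_s(V_j)-b\,C_s(V_j)}{s}\longrightarrow\int_{V_j}(e-b)\,d\mu>0 .$$
The factor $\log s$ in (1) now forces $Z_t(i)\to\infty$.

**Step 3.** *We show that almost surely, for every $k$, the index $i_t(k)$ is eventually equal to the index $i(k)$ of a true claim.*

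We use induction on $k$. For $k>1$, let $(B,I)$ be the true claim with index $i(k-1)$. For $k=1$, take $B=\Re^{*-}$ and $I=\Re$. From some time on, the set $\mathcal C$ of indices competing at level $k$ is fixed.

This set contains a true claim. Indeed, $B$ is open and meets $\Sigma$, so it contains an essential continuity point $x$. There are then a box $B'$ with $x\in B'\subseteq B$, and a closed rational interval $I'$ of length at most $2^{-k}$, such that $e\in I'$ almost everywhere on $B'$. We have $\mu(B')>0$ because $x\in\Sigma$. Thus $I\cap I'$ is nonempty, and $(B',I\cap I')$ is a true claim in $\mathcal C$.

Each $Z_t(i)$ is a nondecreasing sequence of integers. By Step 2,
$$z=\min_{i\in\mathcal C}\ \lim_{t\to\infty}Z_t(i)<\infty .$$
Since $Z_t(i)\ge i$, no index larger than $z$ can be a minimizer over $\mathcal C$. For each of the finitely many remaining indices, the penalty is eventually equal to $z$ or eventually larger than $z$. So the smallest minimizer is eventually constant. Its penalty is bounded, and by Step 2 its claim is true.

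**Step 4.** *We prove part (a).*

For large $t$ the box $B_{i_t(n)}$ equals $B_{i(n)}$. This box has positive probability, so it is visited infinitely often. By induction every $\tau_n$ is finite.

Let $(B,I)$ be any true claim, and let $t$ be at least the length of $B$. The event $\{X_{-\infty}^t\in B\}$ belongs to $\sigma(X_0^t)$, and
$$E(X_{t+1}|X_0^t)=E\big(e(X_{-\infty}^t)\,|\,X_0^t\big).$$
Hence, almost surely on this event, both $e(X_{-\infty}^t)$ and $E(X_{t+1}|X_0^t)$ lie in $I$. This holds simultaneously for all such $t$ and all true claims.

Fix $k$. For all large $n$ we have $n\ge k$ and $i_{\tau_n}(k)=i(k)$. The claim used in (2) then refines claim $i(k)$. It follows that, for all large $n$,
$$m_n,\quad E(X_{\tau_n+1}|X_0^{\tau_n}),\quad e(X_{-\infty}^{\tau_n})\quad\text{all lie in } I_{i(k)} .$$
The compact intervals $I_{i(k)}$ are nested and shrink to a point. This proves (a).

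**Step 5.** *We construct a family of Markov chains, and show that the errors of a scheme persist under small changes of the chain.*

Fix an integer $q\ge1$. A *rule* is a Borel function $\kappa(u,k)$ on $[0,1)\times\mathbb Z$ such that each $\kappa(u,\cdot)$ is a probability vector and
$$\|\kappa\|=\int_0^1\sum_k(1+|k|)\,|\kappa(u,k)|\,du<\infty .$$
A rule is *binary* if it is concentrated on $k\in\{0,1\}$. When $q>1$ only binary rules are admitted. With almost everywhere equal rules identified, both the rules and the binary rules form complete metric spaces under $\|\kappa-\kappa'\|$. Put $\bar\kappa(u)=\sum_kk\,\kappa(u,k)$.

Let $U_t$, $t\in\mathbb Z$, be independent and uniform on $[0,1)$. Given these variables, let the $K_t$ be independent, with $K_{t+1}$ distributed as $\kappa(U_t,\cdot)$. Define
$$X_t=U_t+\frac{\lfloor qU_t\rfloor+K_t}{q}. \tag{4}$$
The value $X_t$ determines $(U_t,K_t)$, so $\{X_t\}$ is a stationary Markov chain. It is integrable, and it is ergodic because it is a stationary coding of an independent sequence. Denote its law by $P_\kappa$. With $c=1-\frac1{2q}$,
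$$E(X_{t+1}|X_{-\infty}^t)=c+\bar\kappa(U_t)/q .$$
Thus $\hat h_n=q(h_n-c)$ is an estimate of $\bar\kappa(U_{\sigma_n})$.

Couple two chains by using the same $U_t$. For every event $E$ determined by $X_0^N$, this gives
$$|P_\kappa(E)-P_{\kappa'}(E)|\le(N+1)\int_0^1\sum_k|\kappa(u,k)-\kappa'(u,k)|\,du. \tag{5}$$

Fix $\gamma>0$, and let $G_j(\beta)$ be the set of rules $\kappa$ such that
$$P_\kappa\big(\sigma_n<\infty\text{ and }|\hat h_n-\bar\kappa(U_{\sigma_n})|>\gamma\ \text{ for some }n\ge j\big)>\beta .$$
This set is open. Indeed, let $\kappa\in G_j(\beta)$. There are $N$ and $\xi>0$ such that, with probability greater than $\beta+\xi$, some $n\ge j$ has $\sigma_n\le N$ and an error greater than $\gamma+\xi$. The probability that $|\bar\kappa'(U_t)-\bar\kappa(U_t)|>\xi$ for some $0\le t\le N$ is at most $(N+1)\|\kappa'-\kappa\|/\xi$. Together with (5), this shows that all rules sufficiently close to $\kappa$ belong to $G_j(\beta)$.

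We will use openness as follows. Start with a rule $\kappa_0$ and $\rho_0=1$. Suppose that at stage $j\ge1$ we find a rule with
$$\kappa_j\in G_j(\beta_j),\qquad \|\kappa_j-\kappa_{j-1}\|<\rho_{j-1}. \tag{6}$$
Choose $0<\rho_j\le2^{-j}$ so small that the closed ball of radius $\rho_j$ about $\kappa_j$ lies in $G_j(\beta_j)$ and in the preceding ball. Then the $\kappa_j$ converge to a rule $\kappa_\infty$ belonging to every $G_j(\beta_j)$. The events defining $G_j$ decrease with $j$. Therefore the scheme fails under $P_{\kappa_\infty}$ with probability at least $\limsup_j\beta_j$.

A *grid interval* is an interval $[a,b)\subseteq[0,1)$ with rational $a<b$. A *grid set* is a finite union of grid intervals. A *step rule* is a rule that is constant on the members of a finite partition into grid intervals, has finite support in $k$, and is strictly positive at $k=0$ and $k=1$.

The chain of a step rule is bounded and has an almost surely continuous conditional mean. So under a step rule all $\sigma_n$ are almost surely finite.

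**Step 6.** *We show that a small change of a step rule produces an error in any grid set where the scheme keeps stopping.*

Let $\kappa$ be a step rule, let $F$ be a grid set, and suppose that
$$P_\kappa(U_{\sigma_n}\in F\text{ infinitely often})\ge\alpha>\eta>0 .$$
Let $\kappa^+,\kappa^-$ be binary step rules with $\bar\kappa^+-\bar\kappa^->2\gamma$ everywhere. For small $\epsilon>0$,
$$\kappa^0=\frac{\kappa-\frac\epsilon2(\kappa^++\kappa^-)}{1-\epsilon}$$
is a step rule.

We claim that for every $j$ and every sufficiently small $\epsilon$ there are an integer $N$ and a step rule $\kappa'$ with the following properties. It equals $\kappa$ outside $F$. At each $u\in F$ it equals one of $\kappa^+(u,\cdot)$, $\kappa^-(u,\cdot)$, $\kappa^0(u,\cdot)$. Finally, $\|\kappa'-\kappa\|<\eta$ and
$$P_{\kappa'}\big(\text{for some }n\ge j:\ \sigma_n\le N,\ U_{\sigma_n}\in F,\ |\hat h_n-\bar\kappa'(U_{\sigma_n})|>\gamma\big)>\alpha-\eta. \tag{7}$$

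A *label* will be a random variable taking the values $+,-,0$ with probabilities $\epsilon/2,\epsilon/2,1-\epsilon$. Consider first an auxiliary experiment with independent labels $\zeta_t$, independent also of the $U_t$. Draw $K_{t+1}$ from $\kappa^{\zeta_t}(U_t,\cdot)$ when $U_t\in F$, and from $\kappa(U_t,\cdot)$ otherwise. Since the average of $\kappa^{\zeta_t}$ is $\kappa$, the observations have law $P_\kappa$. The label $\zeta_t$ is independent of
$$\mathcal H_t=\sigma(X_{-\infty}^t,\ \zeta_{-\infty}^{t-1}).$$

Let $E_t$ be the event that, for some $n\ge j$,
$$\sigma_n=t,\qquad U_t\in F,\qquad |\hat h_n-\bar\kappa^{\zeta_t}(U_t)|>\gamma .$$
Then $E_t\in\mathcal H_{t+1}$. No number is within $\gamma$ of both $\bar\kappa^+(U_t)$ and $\bar\kappa^-(U_t)$. Hence $P(E_t|\mathcal H_t)\ge\epsilon/2$ whenever $U_t\in F$ and $t=\sigma_n$ for some $n\ge j$.

By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_t$ occur almost surely on $\{\sum_tP(E_t|\mathcal H_t)=\infty\}$. So we can choose $N$ with
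$$P\Big(\bigcup_{t\le N}E_t\Big)>\alpha-\eta/3 .$$

Next divide $[0,1)$ into $L$ equal grid intervals, in such a way that $F$ is a union of some of them. Give these intervals independent labels. Define a random step rule $\kappa'$ by using $\kappa^\zeta$ on each interval in $F$ with label $\zeta$, and $\kappa$ outside $F$.

Except with probability at most $(N+2)^2/L$, the points $U_{-1},\dots,U_N$ lie in different intervals. Given such points, their labels are independent, exactly as in the auxiliary experiment. For large $L$, the left side of (7), averaged over the labels, therefore exceeds $\alpha-2\eta/3$.

Moreover,
$$E\|\kappa'-\kappa\|\le\epsilon\,\big(\|\kappa^+-\kappa\|+\|\kappa^--\kappa\|\big).$$
If $\epsilon$ was chosen small enough, Markov's inequality shows that $\|\kappa'-\kappa\|\ge\eta$ has probability less than $\eta/3$. Some choice of labels thus satisfies both $\|\kappa'-\kappa\|<\eta$ and (7).

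**Step 7.** *We prove part (b).*

Identify a binary step rule with the step function $g=\bar\kappa$, whose values lie in $(0,1)$. Give the set of these functions the supremum metric. For $0\le i<q$ let $J_i=[i/q,(i+1)/q)$ and
$$\mathcal A_i=\{g:\ P_g(U_{\sigma_n}\in J_i\text{ infinitely often})\ge1/q\}.$$
These sets cover the space. A finite union of nowhere dense sets is nowhere dense, so some $\mathcal A_i$ is dense in an open ball $\mathcal B$. Let $g_0$ and $\rho$ be its centre and radius. We may assume that $\rho<g_0<1-\rho$ everywhere. Put $g^\pm=g_0\pm\rho/2$ and $\gamma=\rho/3$.

Suppose that $g_{j-1}\in\mathcal B$ has been chosen. Pick $f\in\mathcal A_i\cap\mathcal B$ very close to $g_{j-1}$ in the supremum metric, and hence also in $\|\cdot\|$. Apply Step 6 to $f$, with $F=J_i$ and $\alpha=1/q$. The three possible values on $J_i$ are
$$g_0+\rho/2,\qquad g_0-\rho/2,\qquad g_0+\frac{f-g_0}{1-\epsilon}.$$
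For small $\epsilon$ the resulting function $g_j$ therefore lies in $\mathcal B$ again. By taking $f$ close enough to $g_{j-1}$ and $\eta$ small enough, we obtain (6) with $\beta_j=(1-2^{-j})/q$, and also
$$|g_j-g_{j-1}|\le2^{-j}\quad\text{outside }J_i .$$

By Step 5, the scheme fails for the limiting chain with probability at least $1/q$. Outside $J_i$ the limiting function is a uniform limit of step functions with rational jump points. It is thus continuous at every irrational point there.

By (4), $U_0\in J_i$ if and only if $X_0\in J=[2i/q,(2i+2)/q)$. Also, $U_0$ is obtained from $X_0$ by a piecewise translation with rational shifts and break points. Hence $P(X_0\in J)=1/q$, and the regression function is continuous at every irrational point outside $J$. The distribution of $X_0$ has no atoms, so (b) follows.

**Step 8.** *We prove part (c).*

From now on $q=1$, so $X_t=U_t+K_t$. Take $\gamma=1/5$, and let $\kappa^+,\kappa^-$ be the binary rules with constant means $3/4$ and $1/4$. List all grid intervals as $R_1,R_2,\dots$.

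We first note a sufficient condition for dense continuity:

$(*)$ *If every interval of $[0,1)$ has a subinterval on which $\bar\kappa$ is almost everywhere constant, then the chain $P_\kappa$ has a densely continuous conditional mean.*

Consider a box of positive probability, given by $X_{-\infty}^{-1}\in V'$ and $a<X_0<b$. For some integer $k$ we have $P(X_{-\infty}^{-1}\in V',K_0=k)>0$ and $(a,b)\cap(k,k+1)\ne\emptyset$. The variable $U_0$ is uniform and independent of $(X_{-\infty}^{-1},K_0)$. So replacing $(a,b)$ by any open subinterval of this intersection leaves a set of positive probability. We may choose the subinterval so that $e$ is almost everywhere constant on the smaller set. Every point of $\Sigma$ in that set is an essential continuity point, which proves $(*)$.

Choose grid intervals $W_j\subseteq R_j$ of total length less than $\delta$, and put $O_j=W_1\cup\dots\cup W_j$. Under the assumption of (c), each $U_{\sigma_n}$ is uniform for every binary step rule. Hence $U_{\sigma_n}\notin O_j$ infinitely often with probability at least $1-|O_j|>1-\delta$, where $|O_j|$ is the Lebesgue measure of $O_j$.

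Start with any binary step rule. At stage $j$, apply Step 6 to $\kappa_{j-1}$ with $F=[0,1)\setminus O_j$ and small $\eta$. This gives a binary step rule $\kappa_j$ satisfying (6) with $\beta_j=1-\delta$. The limit equals $\kappa_j$ almost everywhere on $O_j$, so it satisfies the hypothesis of $(*)$. Step 5 completes the proof of (c).

**Step 9.** *We prove part (d).*

An arbitrary scheme may concentrate its stops in the sets $O_j$. We must therefore choose these sets with reference to the scheme. We will also have to disturb the regression function on them, and then restore it by means of rare large values.

Work in the space of all step rules, with distance $\|\kappa-\kappa'\|$, and keep $\gamma$ and $\kappa^\pm$ as in Step 8. For a grid set $O$ define
$$\mathcal A(O,\alpha)=\{\kappa:\ P_\kappa(U_{\sigma_n}\notin O\text{ infinitely often})\ge\alpha\},$$
$$\mathcal B(\kappa,O,\rho)=\{\kappa':\ \|\kappa'-\kappa\|<\rho,\ \ \bar\kappa'=\bar\kappa\text{ on }O\}.$$
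Put $\alpha_j=1-\delta+\delta2^{-j}$. We construct step rules $\kappa_j$ and radii $\rho_j$ as in (6), with $\beta_j=1-\delta$. We also construct increasing grid sets $O_j$ such that $O_j$ contains a grid subinterval of $R_j$, $\bar\kappa_j=\bar\kappa_{j-1}$ on $O_{j-1}$, and
$$\mathcal B(\kappa_j,O_j,\rho_j)\subseteq\overline{\mathcal A(O_j,\alpha_j)}. \tag{8}$$
For $j=0$ take $O_0=\emptyset$, $\rho_0=1$ and any step rule. Then (8) holds because the scheme stops infinitely often under every step rule. Assume now that stage $j-1$ is complete.

*Choice of $O_j$.* Take disjoint grid intervals $W_1,\dots,W_Q\subseteq R_j$, where $1/Q\le\delta2^{-j}$. The $Q$ events
$$\{U_{\sigma_n}\notin O_{j-1}\text{ infinitely often},\ \ U_{\sigma_n}\in O_{j-1}\cup W_l\text{ eventually}\}$$
are disjoint. Under any given rule, one of them has probability at most $1/Q$. Consequently
$$\mathcal A(O_{j-1},\alpha_{j-1})\subseteq\bigcup_{l=1}^Q\mathcal A(O_{j-1}\cup W_l,\alpha_j).$$
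By (8) at stage $j-1$, the closures of these $Q$ sets cover $\mathcal B(\kappa_{j-1},O_{j-1},\rho_{j-1})$. One of the closures therefore contains a nonempty relatively open part of it.

Put $O_j=O_{j-1}\cup W_l$ for the corresponding $l$. We obtain a step rule $\kappa^*$ and a radius $\rho^*>0$ such that $\bar\kappa^*=\bar\kappa_{j-1}$ on $O_{j-1}$, $\|\kappa^*-\kappa_{j-1}\|+\rho^*<\rho_{j-1}$, and
$$\mathcal B(\kappa^*,O_{j-1},\rho^*)\subseteq\overline{\mathcal A(O_j,\alpha_j)}. \tag{9}$$

*Producing an error.* Take $0<\eta<\min\{\rho^*/4,\ \delta2^{-j}\}$. By (9) there is a rule $\kappa\in\mathcal A(O_j,\alpha_j)$ with $\|\kappa-\kappa^*\|<\eta$. Apply Step 6 to it, with $F=[0,1)\setminus O_j$. We obtain $N$ and a step rule $\kappa'$ with $\|\kappa'-\kappa^*\|<2\eta$, for which the event in (7) has probability greater than $1-\delta$.

*Restoring the mean on $O_j$.* Let $H$ be a large positive integer. For $u\in O_j$ put $d(u)=\bar\kappa^*(u)-\bar\kappa'(u)$. Let $H(u)=H$ if $d(u)\ge0$, and $H(u)=-H$ otherwise. Define
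$$\theta(u)=\frac{d(u)}{H(u)-\bar\kappa'(u)},\qquad \kappa_j(u,k)=(1-\theta(u))\,\kappa'(u,k)+\theta(u)\,1_{\{k=H(u)\}} .$$
Outside $O_j$ put $\kappa_j=\kappa'$. For large $H$ we have $0\le\theta<1$, so $\kappa_j$ is a step rule. By construction $\bar\kappa_j=\bar\kappa^*$ on $O_j$.

As $H\to\infty$, we have $\theta\to0$ and $H\theta\to|d|$ uniformly on $O_j$. Therefore
$$\limsup_{H\to\infty}\|\kappa_j-\kappa'\|\le\int_{O_j}|d(u)|\,du\le\|\kappa^*-\kappa'\|<2\eta .$$
Thus $\|\kappa_j-\kappa^*\|<4\eta<\rho^*$ for large $H$.

The event in (7) involves the regression function only on $F$, where it has not changed. By (5), its probability changes by at most $2(N+1)\sup\theta$. For large $H$ we conclude that $\kappa_j\in G_j(1-\delta)$, and so (6) holds.

Choose $\rho_j$ as in Step 5, and also smaller than $\rho^*-\|\kappa_j-\kappa^*\|$. Then
$$\mathcal B(\kappa_j,O_j,\rho_j)\subseteq\mathcal B(\kappa^*,O_{j-1},\rho^*),$$
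and (8) follows from (9). This completes stage $j$.

The limiting rule has finite norm, so its chain is integrable. On $O_j$, its mean agrees almost everywhere with the step function $\bar\kappa_j$. By $(*)$, its conditional mean is densely continuous. By Step 5, the scheme fails with probability at least $1-\delta$. This proves (d) and the Theorem. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Bailey, D. H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes.* Ph.D. thesis, Stanford University.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 882–886.

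Cover, T. M. (1975). Open problems in information theory. In *1975 IEEE Joint Workshop on Information Theory*, 35–36.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22, 106–117.

Gold, E. M. (1967). Language identification in the limit. *Information and Control* 10, 447–474.

Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44, 886–892.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer.

Morvai, G. (2003). Guessing the output of a stationary binary time series. In *Foundations of Statistical Inference*, Physica-Verlag.

Morvai, G., Kulkarni, S. R. and Nobel, A. B. (1999). Regression estimation from an individual stable sequence. *Statistics* 33, 99–118.

Morvai, G. and Weiss, B. (2003). Forecasting for stationary binary time series. *Acta Appl. Math.* 79, 25–34.

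Morvai, G. and Weiss, B. (2004). Intermittent estimation of stationary time series. *Test* 13, 525–542.

Morvai, G. and Weiss, B. (2005). Inferring the conditional mean. *Theory Stoch. Process.* 11, no. 1–2, 112–120.

Morvai, G. and Weiss, B. (2007). On estimating the memory for finitarily Markovian processes. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 15–30.

Morvai, G. and Weiss, B. (2021). Consistency, integrability and asymptotic normality for some intermittent estimators. *ALEA* 18, 1643–1667.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. *Problems Inform. Transmission* 24, 87–96.
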